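# On the Nonexistence of Closed-Form Implicit Regularizers for the Gradient Flow in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on an overparameterized model selects one of many exact fits, and a standing goal is to write down a regularizer whose minimizer is that fit. For matrix factorization norms are known to fail, which has led to the proposal that the regularizer should depend on the data in some simple way. We show that no such formula exists, whatever its length. We allow case distinctions, implicit functions, all elementary functions, and arbitrary analytic functions of up to $d$ variables. For $(d+2)\times(d+2)$ matrices with $d\ge1$, two measurements and vanishing initialization, every such regularizer fails almost everywhere on an open set of datasets. For larger matrices and more measurements, it fails even if it may depend on the measurement matrices arbitrarily. The proof treats one label as a disturbance of a scalar network and shows that the response of the limit point satisfies no algebraic partial differential equation. We also obtain results for deep factorizations and ReLU networks.

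## I. Introduction

An overparameterized model can fit its training data in many ways, and gradient descent picks one of them. The usual way to explain this choice is to exhibit an *implicit regularizer*, a function that the trained model minimizes among all exact fits. For linear regression it is the distance to the initialization. Explicit formulas are also known for diagonal networks and for some fully connected linear networks [2], [3].

The main test case for this program is matrix factorization. In [4] the authors conjecture that the regularizer at vanishing initialization is the nuclear norm, and prove this for commuting measurements. The conjecture is questioned in [5] and refuted in [6], where the flow is described by a greedy low-rank algorithm. In [7] the authors give problems on which every norm diverges. The survey [8] records that no explicit regularizer is known.

For certain nonlinear networks, [9] and [10] rule out regularizers that do not depend on the data. The authors of [9] therefore ask for one that is data-dependent "in some simple way", and [11] formulates the matrix factorization problem with data-dependent regularizers. All three papers point out a trivial solution, such as the distance to the limit of the flow. The open question is whether there is a *formula*. The closest result we know is [12], where the trajectories of a small nonlinear network are shown not to be Liouvillian. That result does not constrain the limit point.

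Our argument has parallels with the robustness analysis of de Oliveira, Siami and Sontag [1]. They observe that a scalar linear network $PQ^\top$ follows a reparametrized linear saddle. They then prove input-to-state stability from a dissipation inequality, on a region where the unstable coordinate $P+Q$ stays away from zero. We regard a matrix problem as a disturbed scalar network. A dissipation inequality for *complex* disturbances shows that the limit is analytic in the data, and the coordinates $P\pm Q$ give its first-order response exactly.

In this work we use that response to answer the question negatively. No finite library of analytic special functions suffices to write a regularizer for matrix factorization, even one designed after the measurement matrices are known (Theorem 2). We then treat every depth (Theorem 3), convolutional ReLU networks (Corollary 1), and the one-hidden-neuron model of [9] (Theorem 4).

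## II. Motivation and Formulation

### A. Preliminary Definitions

We write $e_i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. Transposes never include conjugation. Analytic functions are defined on connected open sets, and *null* means of Lebesgue measure zero. Recall that a nonzero analytic function has a null zero set.

For analytic $f$, let $\delta_f(q)$ be the transcendence degree over $\mathbb R$ of its partial derivatives of order at most $q$. Define
$$\mathcal F_d=\{f:\ \delta_f(q)=O(q^d)\}.$$
A map is in $\mathcal F_d$ if its components are. The class $\mathcal F_0$ contains the algebraic functions, $\exp$, $\log$, and all analytic solutions of algebraic ordinary differential equations. This way of counting goes back to Hilbert and Ostrowski [13], and the growth exponent is Kolchin's differential type [14].

**Lemma 1.** *The class $\mathcal F_d$ contains every analytic function of at most $d$ variables. Membership can be tested on any nonempty open subset of the domain. The class is closed under differentiation, composition, and the implicit function theorem.*

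*Proof.* A function of $d$ variables has $\binom{q+d}{d}$ derivatives of order at most $q$. Restriction to an open subset neither creates nor destroys polynomial relations. Also $\delta_{\partial f}(q)\le\delta_f(q+1)$.

The derivatives of $f\circ g$ up to order $q$ are polynomials in those of $g$ and in $(\partial^\beta f)\circ g$, $|\beta|\le q$. Substitution preserves relations, so $\delta_{f\circ g}\le\delta_f+\sum_i\delta_{g_i}$. If $G(z,h(z))=0$ defines $h$ nondegenerately, its derivatives of orders $1,\dots,q$ are rational in $(\partial^\beta G)(z,h(z))$, $|\beta|\le q$. Hence $\delta_h\le\delta_G+1$. ∎

Thus $\mathcal F_d$ contains every finite formula, in any number of variables, built from $\mathcal F_0$ and from arbitrary analytic functions of $d$ variables. For example, formulas in $\mathcal F_1$ may use $\Gamma$ and $\zeta$.

Call $f$ *free* if all its partial derivatives, including $f$ itself, are algebraically independent over $\mathbb R$. A free function of $p$ variables is not in $\mathcal F_{p-1}$.

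**Lemma 2.** *Let $f$ be analytic on $\Omega\times\Lambda$. Suppose some sequence $f(\cdot,\omega_j)$ converges pointwise, with all derivatives, to a free function $f_0$. Then $f(\cdot,\omega)$ is free for almost every $\omega$. If $\Lambda$ is an interval, the exceptions are countable.*

*Proof.* Take distinct monomials $m_1,\dots,m_M$ in the derivatives. The functions $m_i(f_0)$ are linearly independent, so $\det[m_i(f_0)(z_l)]\ne0$ for some points $z_l$. The same determinant for $f(\cdot,\omega)$ is analytic in $\omega$ and not identically zero. Remove its zero set, for each of the countably many choices of monomials. ∎

### B. Matrix Sensing and Implicit Regularizers

A dataset $S=(A,y)$ consists of $N$ matrices $A_i\in\mathbb R^{n\times m}$ and labels $y_i$. The model is $W(\theta)=W_1\cdots W_L$, with residuals $r_i=y_i-\langle A_i,W\rangle$ and loss $\mathcal L=\frac12\|r\|^2$. With $J=-\partial r/\partial\theta$, the gradient flow is
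$$\dot\theta=J^\top r.\tag{1}$$
The target set is $\mathcal T(S)=\{\theta:r=0\}$, and a point of it is *regular* if $J$ has full row rank there. We write $\theta^*(S)$ for the limit of the flow and $W^*=W(\theta^*)$.

For $L=2$ we write $W=PQ^\top$ and $Z=[P;Q]$, with $k$ columns. Then
$$\dot P=\sum_i r_iA_iQ,\qquad \dot Q=\sum_i r_iA_i^\top P.\tag{2}$$
Fix $\bar Z=[\bar P;\bar Q]\neq0$. Let $Z^*_\alpha(S)$ be the limit of (2) from $\alpha\bar Z$, and let $Z_0^*=\lim_{\alpha\downarrow0}Z^*_\alpha$.

A *regularizer of class $d$* is a function $R(\theta,S)\in\mathbb R\cup\{+\infty\}$ of the following form. The set where it is finite is a countable union of cells $\{z\in B:g(z)=0\}$, and $R=\varphi$ on each cell. Here $B$ is an open ball and $g,\varphi\in\mathcal F_d$ are defined on $B$. All three depend on the cell, and $g\equiv0$ is allowed.

Every semialgebraic function has class $0$, by Nash stratification [15]. This covers the rank, the singular values and the nuclear norm. By Lemma 1, functions of class $d$ can be substituted into one another. For instance, $\sum_i\phi(\sigma_i(B_1WB_2))$ has class $1$ for any piecewise analytic $\phi$ and any matrices $B_1,B_2$ that are semialgebraic in the data. The initialization is fixed first, so $R$ may depend on it arbitrarily.

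We say that $R$ *explains* $\theta^*$ at $S$ if $R(\theta^*,S)$ is finite and every $\theta\in\mathcal T(S)$ close enough to $\theta^*$ satisfies
$$R(\theta,S)\ge R(\theta^*,S),\quad\text{strictly if }W(\theta)\ne W^*.\tag{3}$$
This asks only for a local minimum, and it permits ties between parameters with the same predictor. Without the strict part, a constant would explain everything.

**Lemma 3.** *Let $\theta^*(S)\in\mathcal T(S)$ be analytic. If a regularizer of class $d$ explains it on a non-null set, then $W^*\in\mathcal F_d$.*

*Proof.* One cell contains $(\theta^*(S),S)$ for all $S$ in a non-null set $\mathcal E$ of explained datasets. Replace its $g$ by $g^2+\mathcal L$. For $S\in\mathcal E$, condition (3) then holds with $\varphi$ in place of $R$ and $\{g=0\}$ in place of $\mathcal T(S)$.

We show that this property implies the conclusion for any $g,\varphi,W\in\mathcal F_d$ depending on $(\theta,S)$, by induction on $\dim\theta$. Dimension zero is trivial. By Lemma 1 we may work in a product of balls around $(\theta^*(S_0),S_0)$, for any $S_0\in\mathcal E$ whose neighborhoods all meet $\mathcal E$ in non-null sets.

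Let $G$ be the first of $g$, $\|\nabla_\theta\varphi\|^2$, $\|\nabla_\theta W\|^2$ that is not identically zero. If there is none, $W$ does not depend on $\theta$ and we are done. Otherwise $G$ vanishes on the graph of $\theta^*$ over $\mathcal E$. This follows from feasibility in the first case, minimality in the second, and strictness in the third. By analyticity $G$ vanishes on the whole graph.

Since $G\not\equiv0$, some $\theta$-derivative of $G$ does not vanish identically on the graph. Take one of least order. Replacing $G$ by a derivative of one order less, we have $G=0$ on the graph and $\partial G/\partial\theta_i\ne0$ over the complement of a null set. Localize again and solve $G=0$ for $\theta_i$. The solution is in $\mathcal F_d$, and substituting it into $g,\varphi,W$ preserves the property with one variable fewer. ∎

The same proof applies when $A$ is fixed and only $y$ varies.

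### C. The Loss as a Lyapunov Function for Complex Disturbances

**Lemma 4.** *Suppose the solution of (1) from $\theta_0$ with data $S_0$ converges to a regular point. Then the solutions with complex $(\theta(0),S)$ near $(\theta_0,S_0)$ are uniformly bounded and converge uniformly to points with $r=0$. The limit is holomorphic. This remains true if the vector field is multiplied by a holomorphic factor $\kappa(S)$ with $\kappa(S_0)=1$.*

*Proof.* We have $\dot r=-\kappa JJ^\top r$. In a complex neighborhood of the regular point and of $S_0$, the Hermitian part of $\kappa JJ^\top$ is at least $cI$ for some $c>0$, and $\|\kappa J\|\le K$. There,
$$\tfrac{d}{dt}\|r\|^2\le-2c\|r\|^2,\qquad\|\dot\theta\|\le K\|r\|.$$
The remaining path therefore has length at most $K\|r\|/c$. A solution that enters a sufficiently smaller neighborhood stays in the larger one and converges exponentially. By continuous dependence, all nearby solutions have entered it by one fixed time. Uniform limits of holomorphic maps are holomorphic. ∎

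Next we describe how (2) leaves the origin. For real data the limiting trajectory appears in [6], but we need holomorphic dependence. Let $\bar Y=\sum_iy_iA_i$ have top singular value $\sigma$ and singular vectors $u,v$. Put
$$\nu=\tfrac12(\bar P^\top u+\bar Q^\top v).$$
This is the analogue of the coordinate $P+Q$ of [1].

**Lemma 5.** *Suppose that at $S_0$ the value $\sigma=1$ is simple and $\nu\neq0$. Extend $\sigma,u,v$ holomorphically and divide (2) by $\sigma$. Let $Z_\alpha$ be the solution with $Z_\alpha(\log\alpha)=\alpha\bar Z$. For some $t_0$ and all complex $S$ near $S_0$:*

1. *There is a unique solution $Z_0$ with $e^{-t}Z_0(t)\to[u;v]\nu^\top$ as $t\to-\infty$. Its rows are multiples of $\nu^\top$.*
2. *For $\alpha\ge0$ and $\log\alpha\le t\le t_0$, the functions $e^{-t}Z_\alpha(t)$ are holomorphic in $S$ and uniformly bounded. For each $t\le t_0$, $Z_\alpha(t)\to Z_0(t)$ uniformly in $S$.*
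3. *If $Z_0$ converges to a regular point when $S=S_0$, then $Z_\alpha^*$ exists and is holomorphic in $S$ for $0\le\alpha<\alpha_0$. It is jointly analytic for $\alpha>0$, and $Z_\alpha^*\to Z_0^*=Z_0(\infty)$ uniformly.*

*Proof.* The equation is $\dot Z=MZ+C(Z)$, with $C$ homogeneous cubic. The matrix $M$ has the simple eigenvalue $1$, and its other eigenvalues have smaller real part. Let $\Phi(t)=e^{t(M-I)}$ for $t\geq0$ and $\Phi(t)=0$ for $t<0$. Then $\Phi$ is bounded, and $\Phi(t)\bar Z\to[u;v]\nu^\top$ uniformly in $S$.

Set $X_\alpha=e^{-t}Z_\alpha$, extended by zero to $t<\log\alpha$. For all $\alpha\geq0$, variation of constants gives the equivalent equation
$$X_\alpha(t)=\Phi(t-\log\alpha)\bar Z+\int_{-\infty}^te^{2t'}\Phi(t-t')\,C(X_\alpha(t'))\,dt'.$$
For very negative $t_0$, the right side is a contraction on a fixed ball of bounded functions on $(-\infty,t_0]$. Picard iteration gives existence, uniqueness, boundedness, holomorphy and the form of the rows.

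The difference $\Delta=\|X_\alpha-X_0\|$ satisfies
$$\Delta(t)\le\phi_\alpha(t)+K\int_{-\infty}^{t_0}e^{2t'}\Delta(t')\,dt',$$
where $\phi_\alpha$ is bounded and tends to zero for each $t$, uniformly in $S$. Multiply by $e^{2t}$ and integrate. If $Ke^{2t_0}<1$, dominated convergence shows that the integral tends to zero, and hence so does $\Delta(t)$. Part 3 follows by applying Lemma 4 at $Z_0(t_0)$. ∎

## III. The Scalar Case and Its Response to a Disturbance

With a single measurement, (2) is a reparametrized linear system, as in [1]:
$$Z=\alpha\exp\left(\vartheta\begin{bmatrix}0&A_1\\A_1^\top&0\end{bmatrix}\right)\bar Z,\qquad\dot\vartheta=r_1.$$
At a regular limit, $\vartheta$ is a simple root of $r_1=0$. So $W^*\in\mathcal F_0$, and $\|W-W^*\|_F^2$ is a regularizer of class $0$. We now add a measurement whose label $\epsilon$ acts as a disturbance.

### A. The Disturbed Dynamics

Fix $p\ge2$, let $\gamma=\sqrt{L/(4p)}\,\mathbf 1\in\mathbb R^p$, and let $\mu\in(-1,1)^p$. Consider the $(1+p)\times(\ell+p)$ matrices
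$$A_0=\begin{bmatrix}0&\gamma^\top\\ \gamma c^\top&0\end{bmatrix},\qquad A_i=\begin{bmatrix}e_i^\top&0\\0&D_i\end{bmatrix}\quad(1\le i\le\ell),$$
with labels $y_0=\epsilon$ and $(y_1,\dots,y_\ell)=\bar y$. Larger sizes are obtained by padding with zeros. We use two choices.

- **Family (a):** $\ell=1$, $c=\bar y=1$, and $D_1=\operatorname{diag}(\mu)$.
- **Family (b):** $\ell=p+2$, $c=2e_{p+1}$, $D_i=e_ie_i^\top$ for $i\le p$, and $D_{p+1}=D_{p+2}=0$. The labels are $\bar y=(\mu,\frac12,\sqrt{3/4-\|\mu\|^2})$, for small $\mu$.

In family (b), $\mu$ enters only through the labels. Both families satisfy
$$\|\bar y\|=1,\qquad c^\top\bar y=1,\qquad\sum_{i\ge1}y_iD_i=\operatorname{diag}(\mu).$$
So at $\epsilon=0$ the top singular value of $\bar Y$ is $1$ and is simple, with $u=e_1$ and $v=(\bar y,0)$.

Networks of width one form an invariant subspace of (1). Write them as $W=Pb_1\cdots b_{L-2}Q^\top$, with scalars $b_j$. For $\epsilon=0$ there is a *scalar orbit*
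$$P=xu,\quad Q=xv,\quad b_j=x,\qquad\dot x=x^{L-1}(1-s),\quad s=x^L\in(0,1).\tag{4}$$
Along it, $r_0=0$ and $r_i=(1-s)y_i$. Its limit is regular, because the vectors $A_i^\top u$ are linearly independent.

Define the *response* as $f(\mu)=\partial_\epsilon W^*_{1,\ell+1}|_{\epsilon=0}$. To express it, let
$$\rho(a)=1-\frac1{2p}\sum_{i=1}^p\frac1{a_i},\qquad g_j=\prod_{l=0}^{j-1}\rho(a+l\mathbf 1),\qquad F(a)=\sum_{j\ge0}\frac{g_j}{a_1+j}.$$
Since $\rho(a+l\mathbf 1)=1-\frac1{2l}+O(l^{-2})$, we have $g_j=O(j^{-1/2})$ locally uniformly. Hence $F$ is holomorphic for $\operatorname{Re}a_i>0$, and
$$F(a)=\frac1{a_1}+\rho(a)F(a+\mathbf 1).\tag{5}$$

**Proposition 1.** *Let $a_i=(1-\mu_i)/L$.*

1. *For $L=2$, $\nu\ne0$ and vanishing initialization, the response is $\gamma_1F(a)/L$.*
2. *For $L\ge2$ and initialization on (4) at $s=s_0$, the response tends to $\gamma_1F(a)/L$, with all derivatives, as $s_0\to0$.*

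*Proof.* In case 1, Lemma 5 reduces $Z_0$ to a solution of width one, which equals (4) at $\epsilon=0$. In both cases, let $\xi_P,\xi_Q\in\mathbb R^p$ be the $\epsilon$-derivatives at zero of the second blocks of $P$ and $Q$. These blocks vanish on (4), so the variations of the other coordinates and of $\sigma$ do not enter their equations:
$$\dot\xi_P=x^{L-2}\big[(1-s)\operatorname{diag}(\mu)\,\xi_Q+x\gamma\,\partial_\epsilon r_0\big],\qquad\partial_\epsilon r_0=1-x^{L-1}\gamma^\top(\xi_P+\xi_Q).$$
The same equation holds with $P$ and $Q$ exchanged.

The ratios $\xi_P/x$ and $\xi_Q/x$ are bounded as $s\to0$ in case 1, by Lemma 5 and Cauchy's estimate. They vanish at $s_0$ in case 2. The $i$-th entry of $(\xi_P-\xi_Q)/x$ is a multiple of $s^{-(1+\mu_i)/L}$, so it is zero in both cases. Since $\dot s=Lx^{L-2}s(1-s)$, the vector $\eta=(\xi_P+\xi_Q)/(2x)$ satisfies
$$s\frac{d\eta_i}{ds}+a_i\eta_i=\frac{\gamma_i}{L}\,\frac{1-2s\gamma^\top\eta}{1-s}.\tag{6}$$

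One solution is
$$\tilde\eta_i(s)=\frac{\gamma_i}L\sum_{j\geq0}\frac{g_js^j}{a_i+j}.$$
Indeed $2\gamma^\top\tilde\eta=\sum_j(g_j-g_{j+1})s^j$, so both sides of (6) equal $\frac{\gamma_i}{L}\sum_jg_js^j$.

Put $\underline a=\min_i\operatorname{Re}a_i$. The term in $\gamma\gamma^\top$ is dissipative, so
$$s\tfrac{d}{ds}\|\eta-\tilde\eta\|^2\le-2\underline a\,\|\eta-\tilde\eta\|^2.$$
Therefore $\|\eta(1)-\tilde\eta(1)\|\le s_0^{\underline a}\|\eta(s_0)-\tilde\eta(s_0)\|$. Letting $s_0\to0$ gives $\eta(1)=\tilde\eta(1)$ in case 1. In case 2 it gives locally uniform convergence for complex $\mu$, and hence convergence of derivatives. Finally, Lemma 4 lets us exchange $\partial_\epsilon$ with $t\to\infty$, so $f=\eta_1(1)$. ∎

### B. The Response Satisfies No Algebraic Differential Equation

Let $\mathbb K=\mathbb R(t)$ and $(\tau f)(t)=f(t+1)$. A *difference* is a function $\tau f-f$ with $f\in\mathbb K$. A difference never has exactly one pole in a coset of $\mathbb Z$. Indeed, if $t_-$ and $t_+$ are the leftmost and rightmost poles of $f$ in that coset, then $\tau f-f$ has poles at $t_--1$ and $t_+$.

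The next lemma is Hölder's argument [16]. The theorem after it carries the one-variable criterion of [17] over to our function of $p$ variables, and its last step is Gosper's test [18]. We give all proofs.

**Lemma 6.** *Let $\lambda_1,\dots,\lambda_M\in\mathbb K$ be linearly independent over $\mathbb R$ modulo differences. Extend $\tau$ to the polynomial ring $\mathbb K[\Psi_1,\dots,\Psi_M]$ by $\tau\Psi_i=\Psi_i+\lambda_i$. Then $\tau$ fixes only the real constants. Moreover, functions with $\psi_i(t+1)-\psi_i(t)=\lambda_i(t)$ for large $t$ are algebraically independent.*

*Proof.* The fixed elements of $\mathbb K$ are the constants, and $\tau$ commutes with each $\partial/\partial\Psi_i$. Differentiating a fixed polynomial of positive degree would give a fixed polynomial $\sum c_i\Psi_i+f$ of degree one. Then the $c_i$ are real and $\sum c_i\lambda_i=f-\tau f$, a contradiction.

If the $\psi_i$ satisfied a relation over $\mathbb K$, take a monic one with least leading monomial in a graded order. Its image under $\tau$ is a relation with the same leading term. By minimality the two are equal, which we have just excluded. ∎

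**Theorem 1.** *For every $p\ge2$, the function $F$ is free.*

*Proof.* **Step 1: a generic line.** Let $G(t)=\prod_i(t+a_i)$ and $H=G-G'/(2p)$, so that $\rho(a+t\mathbf 1)=H/G$. Fix $a\in(0,\infty)^p$ such that
$$a_i-a_l\notin\mathbb Z\quad(i\ne l),\qquad H(j-a_i)\ne0\quad(\text{all }i,\ j\in\mathbb Z).\tag{7}$$
Almost every $a$ qualifies. Indeed, $H(j-a_i)$ is a polynomial in $a$ in which $\prod_{l\ne i}a_l$ has coefficient $j-\frac1{2p}\neq0$.

Fix an order $q\ge1$. Let $\hat F(t),\hat\rho(t),\hat b(t)$ be the Taylor polynomials of $F$, $\rho$, $1/a_1$ at $a+t\mathbf 1$. We write them in variables $\varepsilon_1,\dots,\varepsilon_p$ and discard all terms of degree above $q$. From here on, $\rho=H/G$ and $b=1/(t+a_1)$ denote the constant terms. Equation (5) gives
$$\hat F(t)=\hat b(t)+\hat\rho(t)\hat F(t+1).$$
It suffices to prove that the coefficients of $\hat F(t)$ are algebraically independent over $\mathbb K$.

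**Step 2: a minimal relation.** Suppose they are not. Let $Y=\sum_{|\beta|\le q}Y_\beta\varepsilon^\beta$ have indeterminate coefficients, ordered by increasing $|\beta|$. Order monomials by degree and then lexicographically. Choose a monic $\mathcal P\in\mathbb K[Y_\beta]$ with least leading monomial such that $\mathcal P(\hat F(t))=0$ for large $t$. Let $D\geq1$ be its degree.

Both $\mathcal P(\hat b+\hat\rho Y)$ and $(\tau\mathcal P)(Y)$ vanish at $Y=\hat F(t+1)$, where $\tau$ acts on coefficients. The coefficient $(\hat\rho Y)_\beta$ is $\rho Y_\beta$ plus a combination of smaller variables. So the first polynomial has the leading monomial of $\mathcal P$, with coefficient $\rho^D$. Subtracting and shifting $t$ back by one, minimality gives
$$\mathcal P(\hat b+\hat\rho Y)=\rho^D(\tau\mathcal P)(Y).\tag{8}$$

**Step 3: reduction to a scalar equation.** Write $\log(\hat\rho/\rho)=\sum_{\beta\neq0}\lambda_\beta\varepsilon^\beta$, with $\lambda_\beta\in\mathbb K$. The first-order coefficients are
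$$\lambda_{e_i}=\frac{G}{2p\,(t+a_i)^2H}.$$
By (7), $\lambda_{e_i}$ has exactly one pole in $-a_i+\mathbb Z$, and $\lambda_{e_l}$ has none there for $l\ne i$. These $p$ functions are therefore independent modulo differences. Complete them to a basis of the span of all $\lambda_\beta$ modulo differences, and form the ring $\mathbb K[\Psi]$ of Lemma 6.

For each $\beta\ne0$ this ring has an element $\Lambda_\beta$ of degree at most one with $\tau\Lambda_\beta-\Lambda_\beta=\lambda_\beta$. We take $\Lambda_{e_i}=\Psi_i$. Then
$$U=\exp\Big(\sum_{\beta\ne0}\Lambda_\beta\varepsilon^\beta\Big)\quad\text{satisfies}\quad\tau U=(\hat\rho/\rho)\,U.$$
The polynomial $\mathcal Q(X)=\mathcal P(U^{-1}X)$ has degree $D$ in $X$ and coefficients in $\mathbb K[\Psi]$. Substituting $Y=(\tau U)^{-1}X$ in (8) gives
$$\mathcal Q(U\hat b+\rho X)=\rho^D(\tau\mathcal Q)(X).$$

Some $X$-derivative of $\mathcal Q$ of order $D-1$ has the form $\sum_\beta c_\beta X_\beta+w$, with the $c_\beta$ not all zero. Applying that derivative to the last identity yields $\tau c_\beta=c_\beta$ and
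$$\rho\,\tau w-w=\sum_\beta c_\beta(U\hat b)_\beta.\tag{9}$$
By Lemma 6 the $c_\beta$ are real.

Each $(U\hat b)_\beta$ has degree $|\beta|$ in $\Psi$, with top part $b\,\Psi^\beta/\beta!$, where $\Psi^\beta=\prod_{i\le p}\Psi_i^{\beta_i}$. Choose $\beta$ of largest order with $c_\beta\ne0$. The right side of (9) then has degree $|\beta|$, and its coefficient of $\Psi^\beta$ is $c_\beta b/\beta!\neq0$.

If $\deg w>|\beta|$, let $f$ be a nonzero top-degree coefficient of $w$. Otherwise let $f$ be its coefficient of $\Psi^\beta$. In either case, (9) gives a nonzero $f\in\mathbb K$ and a real $\kappa$ with $\rho\,\tau f-f=\kappa b$. That is,
$$H(t)f(t+1)-G(t)f(t)=\kappa\,\frac{G(t)}{t+a_1}.\tag{10}$$

**Step 4: there is no such $f$.** The right side of (10) is a polynomial. Suppose $f$ has poles in some coset of $\mathbb Z$ in $\mathbb C$, the extreme ones being $t_-$ and $t_+$. Then (10) forces $G(t_+)=0$ and $H(t_--1)=0$, contradicting (7).

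So $f$ is a polynomial, say of degree $j$. On the left of (10), the coefficient of $t^{p+j-1}$ is $j-\frac12$ times the leading coefficient of $f$. The right side has degree at most $p-1$, so $j=0$. Equation (10) becomes $-fG'/(2p)=\kappa G/(t+a_1)$. At $t=-a_2$ the right side vanishes and the left side does not. ∎

## IV. The General Case

### A. Two-Layer Factorizations

**Theorem 2.** *Let $p\ge2$, and fix any width $k\geq 1$ and any $\bar Z\ne0$. There is $\alpha_0>0$ such that the following hold for $\alpha=0$, and for all but countably many $\alpha\in(0,\alpha_0)$.*

*(a) Let $N=2$ and $n,m\ge p+1$. There is a nonempty open set of datasets on which $Z_\alpha^*$ exists and fits the data, and every regularizer of class $p-1$ explains it only on a null subset.*

*(b) Let $N=p+3$, $n\ge p+1$ and $m\ge2p+2$. There are nonempty open sets $\mathcal A$ of measurement tuples and $\mathcal Y$ of labels such that $Z_\alpha^*$ exists and fits the data on $\mathcal A\times\mathcal Y$. For almost every $A\in\mathcal A$, every regularizer $R(Z,y)$ of class $p-1$ explains $Z^*_\alpha(A,\cdot)$ only on a null subset of $\mathcal Y$.*

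*Proof.* Use the family with the same letter, and let $S_0$ be its member with $\mu=0$ and $\epsilon=0$. Orthogonal changes of basis in $\mathbb R^n$ and $\mathbb R^m$ preserve the form of (2). Since $\bar Z\ne0$, we can choose them so that $\nu\ne0$ at $S_0$.

The scalar orbit has a regular limit. By Lemma 5, $Z_\alpha^*$ is therefore analytic on a product of balls around $S_0$ in the full space of datasets. Moreover, its response $f_\alpha$ tends to $f_0$ with all derivatives. The function $f_0$ is free by Proposition 1 and Theorem 1. By Lemma 2, so is $f_\alpha$ for all but countably many $\alpha$.

For (a), suppose a regularizer of class $p-1$ explains $Z_\alpha^*$ on a non-null set. Then $W^*\in\mathcal F_{p-1}$ by Lemma 3. The family is algebraic in $(\mu,\epsilon)$, so $f_\alpha\in\mathcal F_{p-1}$ by Lemma 1. This contradicts freeness.

For (b), keep the labels $y(\mu,\epsilon)$ of the family and let $A$ vary. The response is analytic in $(\mu,A)$ and free for one value of $A$. By Lemma 2 it is free for almost every $A$. For each such $A$, repeat the preceding argument with $y$ as the only data. ∎

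*Remark 1.* Any finite library of analytic functions lies in some $\mathcal F_{p-1}$, so it fails once the matrices are large enough. Already for $3\times3$ matrices, all analytic functions of one variable together do not suffice. By the start of Section III, two measurements is the least number for which this can happen at a regular limit. In (b) the regularizer is chosen after $A$, so its dependence on $A$ is unrestricted.

*Remark 2.* For $n=m$, family (a) is symmetric. With symmetric measurements and $\bar P=\bar Q$, equation (2) is the flow for $W=PP^\top$ up to a factor of two in time. The same proof then gives (a) among symmetric datasets, which is the setting of [4], [6]. At $\alpha=0$ our limits have rank one, in agreement with [6]. What has no formula is the choice among the rank-one fits.

### B. Deep Factorizations

**Theorem 3.** *Let $p\geq2$ and $N=2$, and take $L\ge2$ layers of size $n\times n$ with $n\ge p+1$. There is an open set of initializations, containing $(\alpha I,\dots,\alpha I)$ for every $\alpha>0$, for almost every member of which $\theta^*$ satisfies the conclusion of Theorem 2(a).*

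*Proof.* Use family (a), with $\mu$ in a ball $\Omega$ whose closure lies in $(0,1)^p$. Let $\mathcal D$ be the convex set of initializations whose layers all equal $\operatorname{diag}(z)$, with $z\ge0$ and $z_1>0$.

For $\epsilon=0$ this form is preserved, $r_0=0$, and $\dot z_i=r_1(A_1)_{ii}z_i^{L-1}$. The sum $\sum_i(A_1)_{ii}z_i^L$ stays between its positive initial value and $1$. Hence $z$ is bounded, $r_1$ decays exponentially, and $z_1$ has a positive limit. At the limit, the gradient of $r_1$ is diagonal and the gradient of $r_0$ has zero diagonal. Both are nonzero, so the limit is regular.

By Lemma 4 and compactness of $\bar\Omega$, the response is analytic on $\Omega\times\Lambda$ for a connected open neighborhood $\Lambda$ of $\mathcal D$. The set $\mathcal D$ contains the scalar orbit. By Proposition 1, Theorem 1 and Lemma 2, the response is free for almost every initialization in $\Lambda$. Conclude with Lemmas 3 and 1 as before. ∎

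### C. ReLU Networks

Consider first the convolutional network $X\mapsto P^\top[XQ]_+$. It has one filter $Q\in\mathbb R^m$, and the $n$ rows of $X$ are non-overlapping patches. We retain $W=PQ^\top$ in (3).

**Corollary 1.** *Let $p\ge2$ and $n,m\ge p+1$, and take two samples. The conclusion of Theorem 2(a) holds for almost every initialization in a nonempty open set that accumulates at the origin.*

*Proof.* In family (a) with $L=2$, we have $\|\gamma\|^2=\frac12$. The vectors $(A_1\pm A_0)v=(1,\pm\gamma)$ thus form an acute angle, and some orthogonal $O$ maps both into the open positive orthant. Take the samples $O(A_1\pm A_0)/\sqrt2$ with labels $(y_1\pm y_0)/\sqrt2$.

While all preactivations are positive, the flow is (2) with $P$ rotated by $O$. They are bounded below along the scalar orbit from any $s_0>0$. By Lemma 4 they stay positive for nearby data and initializations. The last paragraph of the preceding proof now applies, with $\Lambda$ a neighborhood of that orbit. ∎

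We finish with the model of [9], namely $\mathbf x\mapsto v[w^\top\mathbf x]_+$ trained from $(w,v)=(0,\alpha)$ with $\alpha\downarrow0$. As there, the ReLU has derivative $1$ at zero. For $v>0$ the predictor is identified with $W=vw$. Lemma 3 applies whenever no preactivation vanishes at the limit, since the loss is then locally polynomial.

**Theorem 4.** *Take three samples in $\mathbb R^3$, with $y_3=0$. There is a nonempty open set of $(\mathbf x_1,\mathbf x_2,\mathbf x_3,y_1,y_2)$ on which the limit exists and fits the data, and every regularizer of class $0$ explains it only on a null subset.*

*Proof.* **Step 1: a switched orbit.** For $(\epsilon,\kappa,\lambda)$ near $(0,2,3)$, take
$$\mathbf x_1=e_1,\quad\mathbf x_2=\sqrt\lambda\,e_2,\quad\mathbf x_3=\epsilon(-\kappa\epsilon,1,1),\quad y=(1,\sqrt\lambda\,\epsilon,0).$$
Apply Lemma 5 to the linear network $vw^\top\mathbf x$. At $\epsilon=0$ its limiting orbit is $w=xe_1$, $v=x$, with $\dot x=x(1-x^2)$.

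Thus $w_2,w_3=O(\epsilon)$ and $\mathbf x_3^\top w=O(\epsilon^2)$. From $\sigma\dot w_3=-\epsilon v^2\mathbf x_3^\top w$ we get $w_3=O(\epsilon^3)$. Write
$$w_2=\epsilon\xi,\qquad w_3=\epsilon^3\zeta,\qquad\mathbf x_3^\top w=\epsilon^2h,\qquad h=\xi-\kappa w_1+\epsilon^2\zeta.$$
By Cauchy's estimates, $e^{-t}(w_1,\xi,\zeta)$ is holomorphic in the parameters and uniformly bounded up to any fixed time. At $\epsilon=0$ we have $\dot\xi=\lambda x(1-x\xi)$ and $\dot\zeta=-x^2h$. Hence
$$\xi=\lambda(1-x^2)^{\lambda/2}I(x,-\lambda/2),\qquad I(x,z)=\int_0^x(1-u^2)^{z-1}du.\tag{11}$$

At $(0,2,3)$ this gives $\xi=3x-2x^3$ and $h=x-2x^3$. For nearby real parameters, $w_1,\xi,h$ are therefore positive until $h$ has a simple zero, at a time $t_1$ that is analytic in the parameters.

After $t_1$, continue with the linear network on the first two samples, which freezes $w_3$. At $\epsilon=0$ this does not change $w_1,v,\xi,h$, and the limit is regular. By Lemma 4 and Cauchy's estimates, $w_1,\xi,h,\dot h$ stay uniformly close to their values at $(0,2,3)$. So $w_1,\xi>0>h$ on $(t_1,\infty]$. For $\epsilon>0$, the concatenated orbit solves the ReLU flow.

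**Step 2: nearby datasets.** Fix one such dataset with $\epsilon>0$. The same sequence of activations occurs for all nearby datasets and all small $\alpha$. Near the origin, $v=(\alpha^2+\|w\|^2)^{1/2}$ and the direction of $\dot w$ is close to that of $\sum_iy_i\mathbf x_i$. This vector has positive inner product with every $\mathbf x_i$, so all samples are active there. Afterwards the only crossing is transversal, and the limit is regular with nonzero preactivations. By Lemmas 4 and 5, the limit as $\alpha\downarrow0$ exists and is analytic in the data.

**Step 3: no formula.** Suppose a regularizer of class $0$ explains the limit on a non-null set. Then $W^*\in\mathcal F_0$. Since $v=\|w\|$, also $w^*=W^*/\|W^*\|^{1/2}\in\mathcal F_0$. By Lemma 1, $\zeta^*=\zeta(t_1)$ is in $\mathcal F_0$ on its whole domain, which includes $\epsilon=0$. There, with $\bar x=x(t_1)$,
$$\zeta^*=-\int_0^{\bar x}\frac{x(\xi-\kappa x)}{1-x^2}\,dx,\qquad\partial_\kappa\zeta^*=\operatorname{artanh}\bar x-\bar x,$$
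because the integrand vanishes at $\bar x$.

Hence $\bar x(\kappa,\lambda)\in\mathcal F_0$. Its inverse in $\kappa$ is $\xi(x,\lambda)/x$. By (11) and Lemma 1, $\partial_zI/I\in\mathcal F_0$ on $(0,1)\times\mathbb R$. The $z$-derivatives of this function thus satisfy a nonzero polynomial relation with constant coefficients.

Let $x\to1$ with $z>0$. The relation passes to $\chi=B'/B$, where $B(z)=I(1,z)$. The Beta recurrence $B(z+1)=zB(z)/(z+\frac12)$ gives
$$\chi(z+1)-\chi(z)=\frac1z-\frac1{z+1/2}.$$
Every nontrivial real combination of derivatives of the right side has exactly one pole in $\mathbb Z$. By Lemma 6 the derivatives of $\chi$ are algebraically independent, a contradiction. ∎

## V. Conclusions and Future Works

We showed that the solution selected by gradient flow in matrix factorization is not characterized by any closed-form regularizer. Dependence on the data does not help, and neither does any finite list of analytic special functions. The obstruction is already present in the linear response of a scalar network to one extra measurement.

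Our results concern exact characterizations on certain open sets of data. They do not exclude approximate regularizers, algorithmic descriptions such as that of [6], or formulas for restricted data, such as commuting measurements [4] or measurements with restricted isometry [19].

Two extensions remain open. For depth at least three we treated generic initializations near multiples of the identity, but not the vanishing limit. For the single hidden ReLU neuron we excluded only class $0$. Excluding higher classes there seems to require responses beyond first order.

## References

[1] A. C. B. de Oliveira, M. Siami, and E. D. Sontag, "On the ISS property of the gradient flow for single hidden-layer neural networks with linear activations," arXiv preprint, 2023.

[2] B. Woodworth et al., "Kernel and rich regimes in overparametrized models," *COLT*, 2020.

[3] S. Azulay et al., "On the implicit bias of initialization shape: Beyond infinitesimal mirror descent," *ICML*, 2021.

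[4] S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro, "Implicit regularization in matrix factorization," *NeurIPS*, 2017.

[5] S. Arora, N. Cohen, W. Hu, and Y. Luo, "Implicit regularization in deep matrix factorization," *NeurIPS*, 2019.

[6] Z. Li, Y. Luo, and K. Lyu, "Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning," *ICLR*, 2021.

[7] N. Razin and N. Cohen, "Implicit regularization in deep learning may not be explainable by norms," *NeurIPS*, 2020.

[8] G. Vardi, "On the implicit bias in deep-learning algorithms," arXiv:2208.12591.

[9] G. Vardi and O. Shamir, "Implicit regularization in ReLU networks with the square loss," *COLT*, 2021.

[10] L. Zhang, Z.-Q. J. Xu, T. Luo, and Y. Zhang, "Limitation of characterizing implicit regularization by data-independent functions," arXiv:2201.12198.

[11] M. A. Belabbas, "On implicit regularization: Morse functions and applications to matrix factorization," arXiv:2001.04264.

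[12] Y. Park, "Absence of closed-form descriptions for gradient flow in two-layer narrow networks," arXiv:2408.08286.

[13] A. Ostrowski, "Über Dirichletsche Reihen und algebraische Differentialgleichungen," *Math. Z.*, vol. 8, 1920. English translation: arXiv:2211.02088.

[14] E. R. Kolchin, *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[16] O. Hölder, "Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen," *Math. Ann.*, vol. 28, 1887.

[17] C. Hardouin and M. F. Singer, "Differential Galois theory of linear difference equations," *Math. Ann.*, vol. 342, 2008.

[18] R. W. Gosper, "Decision procedure for indefinite hypergeometric summation," *Proc. Natl. Acad. Sci. USA*, vol. 75, 1978.

[19] Y. Li, T. Ma, and H. Zhang, "Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations," *COLT*, 2018.
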